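# A Short Proof of the Ranking Approach to Max-Ordering Optimization and Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Hüsselmann (1993) minimize the maximum of several objectives by ranking the feasible solutions according to a weighted mean. Their result consists of a general stopping rule and a ranking procedure for integer network flows. We give a short proof of both parts. For antisymmetric networks with $n$ nodes, linear costs and finite integer capacities, one exchange step and one run of the Floyd–Warshall recursion lead from a best flow to a second best flow in $O(n^3)$ time. This bound is known. Our proof of it needs no flow decomposition, node potentials, depth-first search or separate treatment of ties.

## 1 Introduction

A planner who faces several cost scenarios may wish to make the worst of them as cheap as possible. Let $X\neq\emptyset$ be a finite set of feasible solutions with objectives $f^1,\dots,f^Q:X\to\mathbb R$. The **max-ordering (MO) problem** is

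$$\min_{x\in X} g(x),\qquad g(x):=\max_{q=1,\dots,Q}f^q(x). \tag{1.1}$$

Fix $\lambda_1,\dots,\lambda_Q\ge 0$ with sum 1 and put $h:=\sum_q\lambda_qf^q$. Distinct solutions $x_1,\dots,x_K$ are **$K$ best solutions** if

$$h(x_1)\le\dots\le h(x_K)\le h(x)\qquad\text{for all }x\in X\setminus\{x_1,\dots,x_K\}. \tag{1.2}$$

Extending a method of Drezner and Nof (1984), Hamacher and Hüsselmann (1993) establish the following two statements for linear objectives.

**(A)** Once $\min_{k<K}g(x_k)\le h(x_K)$, any solution attaining this minimum solves (1.1). Until then, $h(x_K)$ is a lower bound for (1.1). These are their Theorems 3.3 and 3.4.

**(B)** The integer flows of an antisymmetric network with $n$ nodes, $m$ arcs and finite integer capacities can be ranked with at most two second best flow computations per flow. Each computation takes $O(nm^2)$ time. This is their Section 5.

Together, (A) and (B) solve the MO network flow problem.

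The original proof of (B) decomposes the difference of two flows into cycles. It then finds a "proper minimal cycle" by solving, for every arc, a shortest path problem in a different subgraph. Hamacher (1995) and Sedeño-Noda and Espino-Martín (2013) also solve $O(m)$ shortest path problems per flow, in total time $O(m(m+n\log n))$. The closest work is that of Könen, Schmidt and Spisla (2022), who obtain $O(n^3)$ and $O(nm+n^2\log n)$. They compute node potentials, pass to the arcs of reduced cost zero, and look there for a second optimal flow. This uses a three-case analysis of depth-first search forests and lowest common ancestor queries. If no such flow exists, they turn to a distance table.

We replace the decomposition by a single exchange, and we classify cycles by their largest node. All the required distances then occur in one run of the Floyd–Warshall recursion, and ties need no attention. This proves (B) with $O(n^3)$ in place of $O(nm^2)$. Nothing is lost: we may discard isolated nodes, so $n\le2m$ and $n^3\le4nm^2$.

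The simplification lies in (B). The original proof of (A) is already short, and ours only condenses the same idea into one inequality that covers both theorems.

The tools are not new. Skew-symmetric flows are a standard convention (see Goldberg and Tarjan (1989)), and exchanging a cycle between two flows is a standard argument. Classifying cycles by their largest node is a folklore method for shortest cycles in undirected graphs, familiar from programming contests. Binary partition is due to Hamacher and Queyranne (1985), and its form for flows to Hamacher and Hüsselmann (1993). Our contribution is the short proof obtained by combining them.

Section 2 proves (A). Section 3 treats second best flows, and Section 4 completes the proof of (B). Running times count arithmetic operations and comparisons.

## 2 Lower Bound and Stopping Rule

Linearity is not needed in this section.

**Theorem 2.1:**

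*Let $x_1,\dots,x_K$ be $K\ge2$ best solutions, and let $x^*$ minimize $g$ over $\{x_1,\dots,x_{K-1}\}$. Then*

$$g(x)\ \ge\ \min\{g(x^*),\,h(x_K)\}\qquad\text{for all }x\in X. \tag{2.1}$$

*In particular, $x^*$ solves the MO problem if $g(x^*)\le h(x_K)$. Otherwise*

$$h(x_K)\le\min_{x\in X}g(x)\le\min_{k\le K}g(x_k).$$

**Proof:**

A mean is at most the maximum, so $h\le g$. Thus $g(x)<h(x_K)$ implies $h(x)<h(x_K)$. By (1.2), $x$ is then one of $x_1,\dots,x_{K-1}$, and so $g(x)\ge g(x^*)$. □

## 3 Second Best Network Flows

Let $G=(V,E)$ be a digraph with $V=\{1,\dots,n\}$ and $m$ arcs $E\subseteq V\times V$. Like Hamacher and Hüsselmann, we assume that $G$ is *antisymmetric*: the reverse of an arc is never an arc. This can be arranged by subdividing arcs, in which case $n$ and $m$ refer to the subdivided graph. Let $X$ be the set of integer flows with supplies $b_i$ and finite integer capacities $l_{ij}\le x_{ij}\le u_{ij}$. The objectives are linear, so that $h(x)=\sum_{(i,j)\in E}w_{ij}x_{ij}$, with real costs $w_{ij}$ of arbitrary sign.

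We write flows as matrices. For $(i,j)\in E$ put

$$x_{ji}:=-x_{ij},\qquad w_{ji}:=-w_{ij},\qquad u_{ji}:=-l_{ij},$$

and let all remaining entries of $x$, $w$ and $u$ be zero. Then $h(x)=\frac12\sum_{i,j}w_{ij}x_{ij}$, and $X$ becomes

$$X(u):=\Big\{x\in\mathbb Z^{n\times n}:\ x^T=-x,\quad x\le u,\quad \sum_jx_{ij}=b_i\ \text{ for all }i\Big\}. \tag{3.1}$$

If $x$ minimizes $h$ over $X(u)$, we call it a *best flow*. A minimizer over $X(u)\setminus\{x\}$ is then a *second best flow*.

The *incremental graph* $G_x$ has an arc $(i,j)$ of length $w_{ij}$ whenever $x_{ij}<u_{ij}$. By a *cycle* we always mean a simple directed cycle **with at least three nodes**. We identify a cycle $C$ with the matrix that is $+1$ on its arcs, $-1$ on their reverses, and $0$ elsewhere. This matrix is nonzero and skew-symmetric, its row sums vanish, and $h(C)$ is the length of $C$. By integrality,

$$x+C\in X(u)\setminus\{x\}\qquad\text{for every }x\in X(u)\text{ and every cycle $C$ of }G_x. \tag{3.2}$$

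**Lemma 3.1:**

*Let $x$ be a best flow in $X(u)$. For every $z\in X(u)\setminus\{x\}$ there is a cycle $C$ of $G_x$ with $h(x+C)\le h(z)$.*

**Proof:**

The matrix $\delta=z-x$ is nonzero and skew-symmetric, so it has a positive entry. If $\delta_{ij}>0$, then row $j$ contains the negative entry $\delta_{ji}$ and sums to zero, so it also contains a positive entry. Follow positive entries until a node repeats. The closed part $C$ of this walk has at least three nodes, by skew-symmetry. It lies in $G_x$, since $x_{ij}<z_{ij}\le u_{ij}$ on its arcs.

Every entry of $z-C$ lies between the corresponding entries of $x$ and $z$. Hence $z-C\in X(u)$, and so $h(x)\le h(z-C)$. Now add $h(C)$ to both sides. □

We use one textbook result on shortest paths (Floyd (1962); Ahuja et al. (1993), Chapter 5). Consider a digraph on $\{1,\dots,n\}$ with no closed walk of negative length. Let $c_{ij}$ be its arc lengths, with $c_{ii}=0$ and $c_{ij}=\infty$ for missing arcs. Let $d^k_{ij}$ be the least length of a simple path from $i$ to $j$ whose interior nodes are all smaller than $k$. Then

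$$d^1_{ij}=c_{ij},\qquad d^{k+1}_{ij}=\min\{d^k_{ij},\ d^k_{ik}+d^k_{kj}\}. \tag{3.3}$$

Moreover, a shortest simple path between two given nodes of such a digraph can be found in $O(n^3)$ time.

**Theorem 3.2:**

*Given a best flow $x$ in $X(u)$, one can find a second best flow, or decide that there is none, in $O(n^3)$ time. With $c$ and $d^k$ taken in $G_x$, its cost is $h(x)+\mu$, where*

$$\mu=\min\{\,c_{ki}+d^k_{ij}+c_{jk}\ :\ i,j,k\in V,\ \ i<k,\ \ j<k,\ \ i\ne j\,\}. \tag{3.4}$$

*Here $\min\emptyset=\infty$, and $\mu=\infty$ holds exactly when $X(u)=\{x\}$.*

**Proof:**

By (3.2) and Lemma 3.1, a second best flow exists exactly when $G_x$ has a cycle, and $x+C$ is second best for any shortest cycle $C$.

The cycles with largest node $k$ are precisely those formed by an arc $(k,i)$, a simple path from $i$ to some $j\neq i$ on nodes smaller than $k$, and the arc $(j,k)$. So $\mu$ is the least length of a cycle.

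A closed walk in $G_x$ splits into cycles and round trips $i\to j\to i$. Cycles have nonnegative length, by (3.2) and the optimality of $x$, and round trips have length zero. Hence (3.3) applies and evaluates (3.4) in $O(n^3)$ time. One shortest path computation then recovers the cycle. □

**Largest Node Algorithm**

**Input:** a best flow $x\in X(u)$

**Output:** a second best flow, if there is one

(1) Compute the numbers $d^k_{ij}$ for $G_x$ by (3.3).

(2) If $\mu=\infty$ in (3.4), stop. Otherwise let $i,j,k$ attain the minimum.

(3) Find a shortest simple path from $i$ to $j$ in the subgraph of $G_x$ induced by $\{1,\dots,k-1\}$. Close it to a cycle $C$ with $(j,k)$ and $(k,i)$, and output $x+C$.

**Remark 3.3:** *Sparse networks*

Statement (B) does not require the sharper bound $O(nm+n^2\log n)$ of Könen et al. (2022), but that bound also has a short proof. Let $x$ be a best flow, and call a pair $\{i,j\}$ *free* if both $(i,j)$ and $(j,i)$ are arcs of $G_x$. Test in linear time whether the undirected graph of free pairs is a forest.

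If it is not, the test returns an undirected cycle. Its two orientations are cycles of $G_x$ whose lengths are nonnegative and sum to zero. Both are therefore shortest cycles.

If it is a forest, every cycle of $G_x$ contains an arc $(i,j)$ whose reverse is not in $G_x$. Conversely, such an arc forms a cycle with every simple path from $j$ to $i$, as observed in Theorem 5.3 of Hamacher and Hüsselmann (1993). It thus suffices to minimize $w_{ij}+\operatorname{dist}(j,i)$ over these arcs. The graph $G_x$ has at most $2m$ arcs and no negative closed walk, so all distances and shortest path trees can be computed in $O(nm+n^2\log n)$ time (Johnson (1977), Fredman and Tarjan (1987)).

## 4 Ranking Flows and Solving the MO Problem

We keep the assumptions of Section 3.

**Theorem 4.1:**

*Let $X\ne\emptyset$ be the set of integer flows of an antisymmetric network with finite integer capacities and $Q$ linear objectives. Let a best flow $x_1$ with respect to $h$ be given.*

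a) *The flows can be listed one at a time in nondecreasing order of $h$, with at most two calls of the Largest Node Algorithm per flow. The first $K\le|X|$ flows take $O(K(n^3+\log K))$ time.*

b) *Stop at the first $K\ge2$ with $\min_{k<K}g(x_k)\le h(x_K)$, or when $X$ is exhausted. Then a listed flow with least value of $g$ solves the MO problem.*

**Proof:**

a) After $k$ best flows have been listed, we maintain a partition of $X$ into $k$ sets of the form (3.1), each containing exactly one listed flow. By (1.2), that flow is best in its part. For each part we store a second best flow, if there is one. Initially the only part is $X$.

The stored flows are cheapest unlisted flows of their parts. If none is stored, $X$ is exhausted. Otherwise we take a cheapest stored flow $y$ as $x_{k+1}$.

Let $X(u')$ be the part containing $y$, and let $x$ be the earlier listed flow in it. Since $y-x$ is nonzero and skew-symmetric, $x_{ij}<y_{ij}$ for some $i,j$. Every $z\in X(u')$ satisfies exactly one of

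$$z_{ij}\le x_{ij},\qquad\qquad z_{ji}\le x_{ji}-1 .$$

The flow $x$ satisfies the first condition and $y$ the second. Each condition lowers one entry of $u'$. Splitting $X(u')$ accordingly and applying Theorem 3.2 to both halves therefore restores the invariant. If the stored flows are kept in a heap, this step takes $O(n^3+\log k)$ time.

b) The procedure stops because $X$ is finite. If $X$ is exhausted, the claim is immediate. Otherwise it follows from Theorem 2.1. □

Evaluating $g$ takes a further $O(Qm)$ time per listed flow. As in the original method, the number of flows listed before stopping is not claimed to be polynomial in the input size.

## 5 Literature

Ahuja, R.K., Magnanti, T.L. and Orlin, J.B.: "Network Flows: Theory, Algorithms, and Applications", Prentice Hall (1993).

Drezner, Z. and Nof, S.Y.: "On Optimizing Bin Picking and Insertion Plans for Assembly Robots", IIE Transactions 16 (1984), 262–270.

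Floyd, R.W.: "Algorithm 97: Shortest Path", Communications of the ACM 5 (1962), 345.

Fredman, M.L. and Tarjan, R.E.: "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms", Journal of the ACM 34 (1987), 596–615.

Goldberg, A.V. and Tarjan, R.E.: "Finding Minimum-Cost Circulations by Canceling Negative Cycles", Journal of the ACM 36 (1989), 873–886.

Hamacher, H.W.: "A Note on K Best Network Flows", Annals of Operations Research 57 (1995), 65–72.

Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Hamacher, H.W. and Queyranne, M.: "K Best Solutions to Combinatorial Optimization Problems", Annals of Operations Research 4 (1985), 123–143.

Johnson, D.B.: "Efficient Algorithms for Shortest Paths in Sparse Networks", Journal of the ACM 24 (1977), 1–13.

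Könen, D., Schmidt, D. and Spisla, C.: "Finding All Minimum Cost Flows and a Faster Algorithm for the K Best Flow Problem", arXiv:2105.10225, version of January 2022.

Sedeño-Noda, A. and Espino-Martín, J.J.: "On the K Best Integer Network Flows", Computers & Operations Research 40 (2013), 616–626.
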